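# A Short Proof of Nash Equilibrium Seeking for Linear Systems with Disturbance Rejection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Xiao, Wei, Yu and Fang proposed two rules that steer disturbed linear agents to the Nash equilibrium of an aggregative game, one for perfect and one for imperfect information. This paper derives both convergence theorems from two elementary inequalities. The argument needs no input-to-state stability, converse Lyapunov or singular perturbation theorem, and no Lipschitz condition on the pseudo-gradient. The passivity inequality used in the original proof is stated as a hypothesis and shown to be necessary. The scope of the exponential convergence claim is also clarified.

**Index Terms:** aggregative games, linear systems, Nash equilibrium seeking, passivity, small gain.

## I. Introduction

When the players of a game are physical systems, their strategies are outputs that must be driven to a Nash equilibrium (NE) by feedback. For aggregative games, Cai *et al.* [1] combine proportional-integral gradient feedback with a disturbance observer. Their Theorem 2 asserts global convergence when the aggregate is known. Their Theorem 3 asserts the same when the aggregate is estimated by a fast consensus protocol of the type in [2]. Their analysis uses input-to-state stability, a cascade lemma, two results on consensus, a converse Lyapunov theorem and singular perturbation theory.

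The pairing of passive dynamics with a monotone pseudo-gradient is well established [3]–[5]. In particular, Li and Pavel [4] replace the integrators of gradient play by passive linear systems. Small-gain arguments for NE seeking were given by Liang *et al.* [6] for first-order agents, and by Wen *et al.* [7] for fully actuated agents. Both require a globally Lipschitz pseudo-gradient, which [1] does not assume. To do without it, we compare a trajectory with its own time shifts. This device comes from the multiplier theory of O'Shea [8] and of Zames and Falb [9].

The aim here is a short, self-contained proof of both theorems of [1]. The contributions are the following.

1) The analysis is reduced to two inequalities between an energy $E$, the initial error $X(0)$ and the $L^2$ norm of the estimation error $\varepsilon$:
$$E\le c_1\big(\|X(0)\|^2+\|\varepsilon\|_T^2\big),\qquad \|\varepsilon\|_T^2\le c_2\,\delta E .$$
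Here $\delta$ is the time constant of the estimator. The first inequality is the usual passivity estimate. The second is the new step.

2) Two points in the statements of [1] are settled. First, the proof in [1] uses a passivity inequality that the statements do not display. Without it the theorems are false, and no weaker condition on the individual agents can replace it. Second, exponential convergence of the estimator is shown in [1] for frozen strategies. We prove this, and also prove it along the closed loop under a local Lipschitz bound. An example shows that the closed-loop rate can fail under the bare assumptions.

Section II collects preliminaries and Section III describes the problem. Section IV contains the proofs. Section V justifies the two points above, and Section VI concludes.

## II. Preliminaries

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\|u\|_T^2=\int_0^T\|u(t)\|^2dt$, and $*$ is convolution on $[0,\infty)$. The all-ones vector is $\mathbf 1$, and $\mathrm j=\sqrt{-1}$. Dropping the agent index means stacking vectors or forming block diagonal matrices.

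### A. Graph Theory

The $N\ge2$ agents communicate over a connected undirected graph with Laplacian $L$. Thus $L$ is symmetric, $L\mathbf 1=0$, and $L$ is positive definite on $\mathbf 1^\perp$.

### B. Stable and Passive Linear Systems

Let $\delta\dot x=Mx+u$, with $M$ Hurwitz and $\delta>0$. The $L^1$ norm of the kernel $\delta^{-1}\exp(Mt/\delta)$ does not depend on $\delta$. Variation of constants therefore gives
$$\|x\|_T^2\le c\big(\delta\|x(0)\|^2+\|u\|_T^2\big),\qquad \max_{[0,T]}\|x\|\le c\big(\|x(0)\|+\max_{[0,T]}\|u\|\big),\tag{1}$$
where $c$ depends only on $M$. It also shows that $x\to0$ whenever $u\to0$.

Now let $\dot x=Ax+Bu+w$ and $y=Cx$, and suppose that
$$P=P^T>0,\qquad PB=C^T,\qquad PA+A^TP\le0.\tag{2}$$
Differentiating $\frac12x^TPx$ gives
$$\tfrac12x^TPx\,\Big|_{t_0}^{t_1}\le\int_{t_0}^{t_1}\big(y^Tu+x^TPw\big)\,dt.\tag{3}$$

### C. Aggregative Games

Player $i$ has a strategy $y_i\in\mathbb R$ and a cost $J_i(y_i,y_{-i})=\tilde J_i(y_i,\sigma(y))$, where $\sigma(y)=\sum_jy_j$. Let $F_i=\partial_1\tilde J_i+\partial_2\tilde J_i$, and let $F(y,\eta)$ have entries $F_i(y_i,\eta_i)$. The pseudo-gradient, with entries $\partial J_i/\partial y_i$, is then $\phi(y)=F(y,\sigma(y)\mathbf 1)$. We keep the assumptions of [1].

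**Assumption 1.** Each $J_i$ is continuously differentiable on $\mathbb R^N$ and convex in $y_i$.

**Assumption 2.** There are $\mu,\theta>0$ such that, for all arguments,
$$(y-y')^T(\phi(y)-\phi(y'))\ge\mu\|y-y'\|^2,\qquad \|F(y,\eta)-F(y,\eta')\|\le\theta\|\eta-\eta'\|.$$

A continuous strongly monotone map of $\mathbb R^N$ has exactly one zero [10, Theorem 2.3.3]. By convexity, the zero $y^*$ of $\phi$ is the unique NE.

## III. Problem Formulation

As in [1], agent $i$ has a scalar input, a scalar output and a disturbance $d_i$:
$$\dot x_i=A_ix_i+B_i(u_i+d_i),\quad y_i=C_ix_i,\qquad \dot\nu_i=S_i\nu_i,\quad d_i=U_i\nu_i.\tag{4}$$
Choose $K_i$ so that $H_i=A_i-B_iK_i$ is Hurwitz. Given a gradient signal $e_i$, the rule of [1] is
$$\begin{aligned}
u_i&=-K_ix_i+k_{P_i}e_i+k_{I_i}\gamma_i-U_i(z_i+k_{o_i}B_i^Tx_i),\qquad \dot\gamma_i=e_i,\\
\dot z_i&=S_i(z_i+k_{o_i}B_i^Tx_i)-k_{o_i}B_i^T\big(H_ix_i+B_i(k_{P_i}e_i+k_{I_i}\gamma_i)\big).
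\end{aligned}\tag{5}$$
Put $\chi_i=(x_i,\gamma_i)$ and $\rho_i=\nu_i-z_i-k_{o_i}B_i^Tx_i$. Substitution gives
$$\dot\chi_i=\mathcal A_i\chi_i+\mathcal B_ie_i+\mathcal D_i\rho_i,\quad y_i=\mathcal C_i\chi_i,\quad \dot\rho_i=(S_i-k_{o_i}B_i^TB_iU_i)\rho_i,\tag{6}$$
where
$$\mathcal A_i=\begin{bmatrix}H_i&k_{I_i}B_i\\0&0\end{bmatrix},\quad
\mathcal B_i=\begin{bmatrix}k_{P_i}B_i\\1\end{bmatrix},\quad
\mathcal C_i=\begin{bmatrix}C_i&0\end{bmatrix},\quad
\mathcal D_i=\begin{bmatrix}B_iU_i\\0\end{bmatrix}.$$
Write $G_i(s)=\mathcal C_i(sI-\mathcal A_i)^{-1}\mathcal B_i$. The design conditions on each agent are:

1) $k_{P_i},k_{I_i}>0$, and $(\mathcal A_i,\mathcal B_i,\mathcal C_i)$ is controllable and observable;

2) $S_i-k_{o_i}B_i^TB_iU_i$ is Hurwitz;

3) some $P_i$ satisfies (2) for $(\mathcal A_i,\mathcal B_i,\mathcal C_i)$.

The gradient signal is
$$e=-F\big(y,\sigma(y)\mathbf 1+\varepsilon\big),\tag{7}$$
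where $\varepsilon_i$ is the error in agent $i$'s estimate of the aggregate. The task is to show that $y\to y^*$ from every initial state. The closed-loop vector fields are continuous, so solutions exist. Our statements apply to every maximal solution.

**Remark 1.** Condition 3) of [1, Theorem 2] displays only $P_i=P_i^T>0$ and $P_i\mathcal B_i=\mathcal C_i^T$. The proof there also uses $P_i\mathcal A_i+\mathcal A_i^TP_i\le0$ for the same matrix, inferring it from the location of the poles. That inference is invalid, so the inequality must be read as part of the hypothesis. See Section V-A.

## IV. Main Results

The matrix $\mathcal A_i$ is singular, and by observability $\mathcal C_i$ does not vanish on its kernel. Hence some $\chi^*$ satisfies $\mathcal A\chi^*=0$ and $\mathcal C\chi^*=y^*$. Subtracting $\chi^*$ and translating the costs preserves (6), (7) and both assumptions. We therefore take $\chi^*=0$ and $y^*=0$.

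Let $X$ be the closed-loop state, consisting of $\chi$, $\rho$ and the estimator state if there is one. For a solution on $[0,T]$, define
$$E=\|X(0)\|^2+\max_{[0,T]}\|\chi\|^2+\|y\|_T^2+\|\varepsilon\|_T^2.\tag{8}$$
Assumptions 1–2 and conditions 1)–3) hold throughout this section. The constants $c,c_1,c_2$ depend only on the agents' matrices and gains, the graph, $\mu$ and $\theta$. In particular, they do not depend on $T$, $\delta$ or the solution. The value of $c$ may change from line to line.

### A. Convergence with Perfect Information

The first inequality holds whatever the origin of $\varepsilon$.

**Lemma 1.** $E\le c_1\big(\|X(0)\|^2+\|\varepsilon\|_T^2\big)$.

**Proof.** By Assumption 2,
$$y^Te\le-\mu\|y\|^2+\theta\|y\|\|\varepsilon\|\le-\tfrac\mu2\|y\|^2+\tfrac{\theta^2}{2\mu}\|\varepsilon\|^2 .$$
By condition 2), $\int_0^T\|\rho\|\,dt\le c\|X(0)\|$. So (3) gives, for every $t\le T$,
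$$\tfrac12\chi(t)^TP\chi(t)+\tfrac\mu2\|y\|_t^2\le c\big(\|X(0)\|^2+\|\varepsilon\|_T^2+\|X(0)\|\sqrt E\big).$$
Thus $E$ obeys the same bound with a larger $c$. The last term is absorbed using $c\|X(0)\|\sqrt E\le\frac12E+\frac12c^2\|X(0)\|^2$. ∎

**Theorem 1** (cf. [1, Theorem 2]). Under rule (5) with $e=-\phi(y)$, the equilibrium $X=0$ is globally asymptotically stable. In particular, the strategies converge to the NE.

**Proof.** Here $\varepsilon=0$, so $E\le c\|X(0)\|^2$ for every $T$. Solutions therefore exist for all time, and
$$\sup_{t\ge0}\|X(t)\|^2+\int_0^\infty\big(\|y\|^2+\|\varepsilon\|^2\big)dt\le c\|X(0)\|^2.\tag{9}$$
This proves stability and shows that $\dot y$ is bounded. A square integrable function with bounded derivative tends to zero (Barbalat's lemma). Hence $y\to0$, and so $e\to0$. By observability, choose $\Lambda$ with $\mathcal A-\Lambda\mathcal C$ Hurwitz. Then
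$$\dot\chi=(\mathcal A-\Lambda\mathcal C)\chi+\Lambda y+\mathcal Be+\mathcal D\rho\tag{10}$$
shows that $\chi\to0$. ∎

### B. Convergence with Imperfect Information

Now $e=-F(y,\eta)$, so that $\varepsilon=\eta-\sigma(y)\mathbf 1$. The estimator of [1] is
$$\delta\dot\eta=-(I+L)\eta-L\omega+Ny,\qquad \delta\dot\omega=L\eta.\tag{11}$$
The mean of $\omega$ is constant and affects nothing, so we take $\omega\in\mathbf 1^\perp$. Define a linear map by $\Gamma y=(\sigma(y)\mathbf 1,\bar\omega)$, where $\bar\omega\in\mathbf 1^\perp$ solves $L\bar\omega=Ny-\sigma(y)\mathbf 1$. With $\xi=(\eta,\omega)$, (11) becomes
$$\delta\dot\xi=M(\xi-\Gamma y),\qquad M=\begin{bmatrix}-I-L&-L\\L&0\end{bmatrix}.\tag{12}$$
Subtracting $\Gamma y^*$ from $\xi$ makes this consistent with the normalization $y^*=0$.

The matrix $M$ is Hurwitz on $\mathbb R^N\times\mathbf 1^\perp$. Indeed, diagonalizing $L$ shows that its eigenvalues there are $-1$ and the roots of $s^2+(1+\lambda)s+\lambda^2$, where $\lambda$ runs over the positive eigenvalues of $L$.

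**Lemma 2.** $\|\varepsilon\|_T^2\le c_2\,\delta E$.

**Proof.** There are three steps.

*1) Output against delayed input.* Fix $i$ and let $f(a)=F_i(a,a)$. This is the derivative of the convex function $a\mapsto J_i(a,0)$, so $f$ is nondecreasing, and $f(0)=0$. Write $e_i=v-f(y_i)$. Assumption 2 gives $|v|\le\theta|\sigma(y)+\varepsilon_i-y_i|$, and hence $\|v\|_T^2\le cE$.

For all real $a$ and $b$,
$$|af(b)|\le af(a)+bf(b)+(a-b)\big(f(a)-f(b)\big).\tag{13}$$
To see this, note that the three terms on the right are nonnegative. If $ab\ge0$, the larger of the first two bounds the left side. If $ab<0$, the third does.

Fix $\tau\in[0,T]$, and put $a=y_i(t)$ and $b=y_i(t-\tau)$. Apply (3) on $[\tau,T]$ to three trajectories of the linear agent: $\chi_i(t)$, $\chi_i(t-\tau)$, and their difference. Their outputs are $a$, $b$ and $a-b$. Their inputs are $v(t)-f(a)$, $v(t-\tau)-f(b)$, and the difference of these.

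In each case the initial storage, the term containing $\rho_i$ and, by Cauchy–Schwarz, the term containing $v$ are at most $cE$. So each term on the right of (13) has integral at most $cE$. Since $e_i=v-f(y_i)$, we obtain
$$\int_\tau^T|y_i(t)\,e_i(t-\tau)|\,dt\le cE\qquad(0\le\tau\le T).\tag{14}$$

*2) Output against delayed velocity.* The spectrum of $\mathcal A_i$ consists of a simple zero and the spectrum of $H_i$. Thus $\mathcal A_i\exp(\mathcal A_it)$ decays exponentially. Variation of constants in (6) gives
$$\dot y_i=\mathcal C_i\mathcal B_ie_i+k*e_i+w,$$
where $k(t)=\mathcal C_i\mathcal A_i\exp(\mathcal A_it)\mathcal B_i$ is integrable. The term $w$ collects the contributions of $\chi_i(0)$ and $\rho_i$, and $\int_0^T|w|\,dt\le c\|X(0)\|$.

Use (14) at the shift $\tau$ for the first term. For the second, use it at the shifts $\tau+u$ and integrate against $|k(u)|\,du$. For the third, use $\max|y_i|\le c\sqrt E$. This yields
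$$\int_\tau^T|y_i(t)\,\dot y_i(t-\tau)|\,dt\le cE\qquad(0\le\tau\le T).\tag{15}$$

*3) Estimation error.* Define $p$ by $\delta\dot p=y-p$ and $p(0)=y(0)$, and let $q=y-p$. Then
$$q(t)=\int_0^t\exp(-\tau/\delta)\,\dot y(t-\tau)\,d\tau,\qquad \|q\|^2=y^Tq-\delta p^T\dot p .$$
Integrate the second identity and insert the first. By (15),
$$\|q\|_T^2\le cE\int_0^T\exp(-\tau/\delta)\,d\tau+\tfrac\delta2\|y(0)\|^2\le c\,\delta E .$$
By (12), $\zeta=\xi-\Gamma p$ satisfies $\delta\dot\zeta=M\zeta-(M+I)\Gamma q$. So (1) gives $\|\zeta\|_T^2\le c\,\delta E$. Finally, $\varepsilon$ is the first block of $\xi-\Gamma y=\zeta-\Gamma q$. ∎

**Theorem 2** (cf. [1, Theorem 3]). There is $\delta^*>0$ such that, for $0<\delta<\delta^*$, rule (5) with $e=-F(y,\eta)$ and estimator (11) has the following properties.

(i) The equilibrium $X=0$ is globally asymptotically stable. In particular, the strategies converge to the NE and $\eta-\sigma(y)\mathbf 1\to0$.

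(ii) For frozen $y$, the estimate $\eta$ converges exponentially to $\sigma(y)\mathbf 1$. If $\|\phi(y)\|\le\ell\|y-y^*\|$ near $y^*$ for some $\ell$, then the convergence in (i) is also exponential along every solution.

**Proof.** (i) Take $\delta^*=1/(2c_1c_2)$. The two lemmas give
$$E\le c_1\|X(0)\|^2+\tfrac12E .$$
Together with (1) applied to (12), this proves (9). As in Theorem 1, $y\to0$. Then $\xi\to0$ by (12), hence $e\to0$, and $\chi\to0$ by (10).

(ii) The first claim holds because $M$ is Hurwitz. For the second we use Datko's integral argument [11]. Fix a solution. It is bounded and $\phi$ is continuous, so $\|e\|\le\ell'\|y\|+\theta\|\varepsilon\|$ along it for some $\ell'$. Starting from any time $t$, apply (9), and apply (1) to (10), (12) and the equation for $\rho$. This gives
$$W(t):=\int_t^\infty\|X\|^2\le\kappa\|X(t)\|^2=-\kappa\dot W(t),$$
with $\kappa$ independent of $t$. So $W$ decays exponentially. By (9), $\|X(t+1)\|^2\le c\|X(t')\|^2$ for all $t'\in[t,t+1]$. Therefore $\|X(t+1)\|^2\le cW(t)$. ∎

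**Remark 2.** The argument avoids two further difficulties in [1]. One is the bound $\|\mathcal C\chi\|^2\ge\|\mathcal C\|\|\chi\|^2$, which fails on $\ker\mathcal C$. The other is the term $-\delta\Gamma\dot y$ in the equation for $\xi-\Gamma y$, which is missing from [1, Eq. (21)]. Lemma 2 controls the effect of that term. If $\phi$ is globally Lipschitz, step 1) of its proof reduces to Cauchy–Schwarz.

**Remark 3.** The local bound on $\phi$ in (ii) can be dropped if no $G_i$ has a zero on the imaginary axis. Since $\mathcal{CB}=\mathcal B^TP\mathcal B>0$, we may define $\Pi=I-\mathcal B(\mathcal{CB})^{-1}\mathcal C$, the $P$-orthogonal projection onto $\ker\mathcal C$. Then
$$\tfrac{d}{dt}\Pi\chi=\Pi\mathcal A\,\Pi\chi+\Pi\mathcal{AB}(\mathcal{CB})^{-1}y+\Pi\mathcal D\rho .$$
The eigenvalues of $\Pi\mathcal A$ on $\ker\mathcal C$ are zeros of the $G_i$ by minimality, and they have nonpositive real parts by (2). This system is therefore Hurwitz. It does not involve $e$, and it replaces (10) in the proof of (ii).

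## V. Examples

This section shows that the two qualifications in the Introduction cannot be removed. In both examples $K_i=0$, $S_i=0$ and $U_i=k_{o_i}=1$, so condition 2) holds.

### A. Passivity Is Necessary

**Example 1.** Give each agent the cost $J_i=y_i^2/2$ and the data
$$A_i=\begin{bmatrix}0&1\\-1&-2\end{bmatrix},\quad B_i=\begin{bmatrix}0\\1\end{bmatrix},\quad C_i=\begin{bmatrix}-1&1\end{bmatrix},\quad k_{P_i}=1,\quad k_{I_i}=2 .$$
Then $G_i(s)=(s+2)(s-1)/(s(s+1)^2)$ has no cancellation, so condition 1) holds. Since $\mathcal C_i\mathcal B_i=1$ and $\|\mathcal B_i\|^2=2$, the matrix
$$P_i=\mathcal C_i^T\mathcal C_i+I-\tfrac12\mathcal B_i\mathcal B_i^T$$
is positive definite and satisfies $P_i\mathcal B_i=\mathcal C_i^T$. All hypotheses displayed in [1] are met.

However, $e_i=-y_i$ in both information settings. The closed-loop polynomial of each agent is $s^3+3s^2+2s-2$, which has a root in $(0,1)$. So some strategies diverge.

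The next result is an instance of the converse passivity principle [12], [13]. It shows that any condition imposed agent by agent, independently of the game, must imply condition 3) if it is to guarantee convergence.

**Proposition 1.** Let two identical agents satisfy conditions 1) and 2) but not 3). Then some quadratic game satisfying Assumptions 1–2 has a solution with unbounded strategies under perfect information.

**Proof.** The positive real lemma [14] states that a minimal realization admits (2) if and only if its transfer function is analytic with nonnegative real part on $\operatorname{Re}s>0$. Since $G_1$ is analytic there, $\operatorname{Re}G_1(s_0)<0$ for some $s_0$ with $\operatorname{Re}s_0>0$. Write $-1/G_1(s_0)=\alpha+\mathrm j\beta$, so that $\alpha>0$, and take
$$J_1=\tfrac\alpha2y_1^2-\beta y_1y_2,\qquad J_2=\tfrac\alpha2y_2^2+\beta y_1y_2 .$$
This game is aggregative and satisfies both assumptions. Moreover, $e_1+\mathrm je_2=-(\alpha+\mathrm j\beta)(y_1+\mathrm jy_2)$. Hence
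$$\rho=0,\qquad \chi_1+\mathrm j\chi_2=\exp(s_0t)(s_0I-\mathcal A_1)^{-1}\mathcal B_1$$
is a solution. Its output $y_1+\mathrm jy_2=G_1(s_0)\exp(s_0t)$ is unbounded. ∎

### B. The Closed-loop Rate Need Not Be Exponential

**Example 2.** Take two agents whose plants are minimal realizations of $(s^2+1)/(s^3+2s^2+2s+3)$, with $k_{P_i}=k_{I_i}=1$. Then $G_i$ has degree four, so condition 1) holds, and
$$\frac1{G_i(s)}=s+\frac{s}{s+1}+\frac{s}{s^2+1}.$$
For $\rho=0$, each agent is therefore equivalent to
$$\dot y_i=e_i-y_i+h-\operatorname{Re}\psi,\qquad \dot h=y_i-h,\qquad \dot\psi=\mathrm j\psi+y_i,$$
with $\psi$ complex. The storage $\frac12(y_i^2+h^2+|\psi|^2)$ has derivative $y_ie_i-(y_i-h)^2$, so condition 3) holds. The costs $J_i=\frac12y_i^2+\frac34|y_i|^{4/3}$ satisfy both assumptions and give $e_i=-y_i-y_i^{1/3}$.

Let both agents follow the same solution, starting from $y_i=h=0$ and $\psi=1/10$. Put $r=|\psi|$. The storage does not increase, so $r\le1/10$. As long as $|h|\le r$ and $|y_i|\le27r^3$, we have $|\dot r|\le27r^3$. Neither bound can be reached, because at the respective boundaries
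$$\tfrac d{dt}(|h|-r)\le-r+54r^3<0,\qquad \tfrac d{dt}(|y_i|-27r^3)\le-r+2187r^5<0 .$$
Consequently $r(t)\ge(100+54t)^{-1/2}$ for all $t$.

For $\delta<\delta^*$, Theorem 2 gives $\eta\to0$ and $\psi\to0$. Suppose that $\varepsilon$ decayed exponentially. By (11), $\delta\mathbf 1^T\dot\eta=-\mathbf 1^T\varepsilon$, so $\mathbf 1^T\eta$ would decay exponentially. The same would then hold for $4y_i=\mathbf 1^T(\eta-\varepsilon)$ and for $r(t)\le\int_t^\infty|y_i|$. This contradicts the lower bound on $r$.

## VI. Conclusion

Both convergence theorems of [1], with their passivity hypothesis made explicit, follow from Lemmas 1 and 2. The first lemma applies passivity to a trajectory. The second applies it to the trajectory, a delayed copy and their difference. The resulting threshold $\delta^*$ depends on the game only through $\mu$ and $\theta$.

Two questions remain.

1) Inequality (13) uses scalar outputs, the setting in which the theorems of [1] are formulated. Vector strategies with non-Lipschitz gradients would need another argument.

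2) Condition 3) forces relative degree one, even in the form displayed in [1]. By Proposition 1, treating higher relative degree requires a smaller class of games or a different rule.
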